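# The Limits of Compact Formulations for Robust Empty Repositioning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the feasibility conditions of Erera, Morales and Savelsbergh for robust empty repositioning with inventory pooling can be compressed. We allow any linear or semidefinite formulation with continuous auxiliary variables. A formulation is *safe* if it accepts only robust plans. It is *$\alpha$-tight* if it accepts every plan that would remain robust with forecast intervals $\alpha$ times as wide. Let $n$ be the number of uncertain net supplies and $k$ the uncertainty budget. For every $\varepsilon>0$ and rational $\gamma\in(0,1/2]$, we construct five-period networks with $k=n^\gamma$ and at most $n^{1+\varepsilon}$ depots on which no safe formulation of size $\exp(n^\delta)$ is $n^{\gamma(1-\gamma)-\varepsilon}$-tight. Here $\delta=\delta(\gamma,\varepsilon)>0$, and no complexity assumption is used. At $k=\sqrt n$ the exponent $1/4$ is exact: every network with $N$ nodes then has a safe $O(n^{1/4}\log n)$-tight semidefinite formulation of size $N^{O(\log N)}$. When depots are divided into providers and recipients, we give networks of size polynomial in $k$ on which formulations of size $\exp(k^\delta)$ cannot reduce the elementary factor $k$ to $k^{1-\varepsilon}$.

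## 1 Introduction

Consider a carrier that plans the movement of empty containers from uncertain forecasts. Each depot could hold enough stock to cover its own forecast errors. Far less stock may be needed if depots can help one another when errors occur. The carrier then needs constraints that describe when the pooled stock is sufficient.

Erera et al. (2009) provide such constraints for time-space networks in which at most $k$ net supplies take their worst-case values. Without pooling, lower bounds on inventory suffice. For their inventory-pooling problem **TRP2**, and for its restriction **TRP3** to designated providers and recipients, they give exact conditions whose number can be exponential.

A planner might accept some conservatism in exchange for a smaller model. Decision rules and conic approximations offer this exchange. We measure conservatism by the factor by which a plan must over-protect before the model is guaranteed to accept it. With $n$ uncertain net supplies, elementary linear models achieve the factor $\min\{k,n/k\}$. This is worst at $k=\sqrt n$, which is also the order of budget suggested by the probability bounds of Bertsimas and Sim (2004).

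We ask how much better any linear or semidefinite model can do. The model may be designed for the given network with unlimited computation, and it may have arbitrary continuous auxiliary variables. Our contributions are as follows.

- For **TRP2** with $k=n^\gamma$ and rational $\gamma\in(0,1/2]$, we construct networks on which every safe model of size $\exp(n^\delta)$ loses a factor $n^{\gamma(1-\gamma)-\varepsilon}$, for some $\delta=\delta(\gamma,\varepsilon)>0$. The networks have five periods, unit travel times, equal deviations at all uncertain nodes, and at most $n^{1+\varepsilon}$ depots (Theorem 1).

- For **TRP3**, we construct three-period networks of size polynomial in $k$ on which every safe model of size $\exp(k^\delta)$ loses a factor $k^{1-\varepsilon}$ (Theorem 2).

- For every instance of either problem, we give a safe semidefinite model of quasi-polynomial size with factor at most $(1+\ln k)\sqrt{\max\{k,\lceil n/k\rceil\}}$ (Theorem 3). At $k=\sqrt n$, the exponent therefore improves from $1/2$ to $1/4$, and no further.

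Section 2 reviews earlier work. Section 3 defines the formulations we consider. Section 4 proves the lower bounds, and Section 5 gives the matching formulation. Section 6 translates the lower bounds into plan costs and discusses their scope.

## 2 Related Literature

The model of Erera et al. (2009) combines adjustable robustness (Ben-Tal et al., 2004) with budgeted uncertainty. Atamtürk and Zhang (2007) show that separation for two-stage robust network flow is NP-hard on bipartite networks, and Shu and Song (2014) study the complexity of a robust container deployment model. Bertsimas and Goyal (2012) and El Housni and Goyal (2021) analyze the performance of affine rules. These results concern exact solution or a particular approximation, and do not limit what other formulations can achieve.

The closest combinatorial results concern small set bipartite vertex expansion. Using the log-density approach of Bhaskara et al. (2010), Chlamtáč et al. (2017) give an $n^{1/4+\varepsilon}$-approximation algorithm. They prove matching hardness under a conjecture about planted hypergraphs, and a matching gap for a slowly growing number of Sherali–Adams rounds. They also show that the basic semidefinite relaxation has gap about $\sqrt n$. Jones et al. (2023) prove sum-of-squares lower bounds of degree $n^\delta$ for the related densest subgraph problem. We take the planted model and the exponent $\gamma(1-\gamma)$ from Chlamtáč et al. Our upper bound is a convex counterpart, for flow networks, of their step that guesses one vertex and examines its neighborhood. Our lower bounds need no conjecture and are not tied to a hierarchy.

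Lower bounds for arbitrary formulations rest on the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013). Lee et al. (2015) and Kothari et al. (2017) prove such bounds for constraint satisfaction. We use two more recent ideas. Kothari and Lin (2026) show that noise turns a positive semidefinite matrix function into approximately a sum of low-degree squares, and Proposition 4 adapts their decomposition. Pelleriti and Pokutta (2026) evaluate such smoothed factors on instances with a planted solution, assuming exact bounded independence. We replace that assumption by a moment bound for a truncated planted density. Truncation of this kind is the pseudo-calibration of Barak et al. (2019), which Brown-Cohen and Raghavendra (2020) apply to linear formulations.

Two further ingredients are needed here. First, ordinary noise would change too many planted coordinates to preserve a polynomial gap. We use a noise process in which these coordinates are protected by locks. Second, the formulation knows the network, so the random structure must be carried by the plan. We encode it in inventory levels on one fixed network of nearly linear size. To our knowledge, no polynomial lower bound on conservatism was previously published for general formulations of these repositioning problems.

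## 3 A Framework for Compact Feasibility Conditions

An instance has a node $(p,t)$ for each depot $p$ and period $t$, together with a sink. Inventory arcs join consecutive nodes of a depot and join its last node to the sink. Repositioning arcs join different depots. A *plan* is an integer flow $x\ge0$ satisfying the balance equations $Ax=b$ for the nominal net supplies $b$.

Each node $v$ has a maximum deviation $\hat b(v)\ge0$. Let $N$ be the number of nodes, let $n$ be the number with $\hat b(v)>0$, and let $k\in\{1,\dots,n\}$ be the budget.

The *recovery network* consists of the inventory arcs and the repositioning arcs whose flow may be increased after deviations are observed. In **TRP2**, these are all repositioning arcs departing after period 0. In **TRP3**, they must also lead from a provider to a recipient. A set $U$ of depot nodes is *inbound-closed* if no recovery arc enters it.

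Let $x[U]$ be the flow on inventory arcs leaving $U$, and let $\vartheta(U,k)$ be the sum of the $k$ largest deviations in $U$. Theorem 2 of Erera et al. (2009), whose proof applies to both recovery networks, states that a plan is robust if and only if

$$x[U]\ \ge\ \vartheta(U,k)\qquad\text{for every inbound-closed }U.\tag{1}$$

The *residual network* has all recovery arcs with infinite capacity, and the reverse of each inventory arc $e$ with capacity $x(e)$. By the max-flow min-cut theorem, a demand vector $d\ge0$ can be routed from the sink in this network exactly when $d(U)\le x[U]$ for all inbound-closed $U$.

**Definition 1 (Formulation)** *A description of size $s$ of a set $\mathcal Q$ expresses it as the set of $x$ for which a given system of linear equations in $(x,Z)$ has a positive semidefinite solution $Z$ of order $s$. A formulation is such a description in the space of flows. It accepts the plans in $\mathcal Q$.*

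Equations are not counted, and free auxiliary variables can be eliminated. A linear program with $s$ inequalities is the case of diagonal $Z$. Second-order cone programs are covered with a size proportional to their total cone dimension.

**Definition 2 (Safety and Tightness)** *A formulation is safe if every accepted plan satisfies (1). It is $\alpha$-tight if it accepts every plan with $x[U]\ge\alpha\,\vartheta(U,k)$ for all inbound-closed $U$.*

Both requirements concern only integer flows.

**Proposition 1** *Every instance has a safe linear formulation of polynomial size that is $\min\{k,n/k\}$-tight.*

**Proof:** Require, separately for each uncertain node $v$, that $k\hat b(v)$ units can be routed to $v$. This says $x[U]\ge k\vartheta(U,1)$, and $\vartheta(U,k)\le k\vartheta(U,1)\le k\vartheta(U,k)$. Alternatively, require that the whole vector $\hat b$ can be routed. This says $x[U]\ge\vartheta(U,n)$, and $\vartheta(U,k)\le\vartheta(U,n)\le(n/k)\vartheta(U,k)$. □

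We use the following known result (Gouveia et al., 2013; Braun et al., 2019), with the normalization of Fawzi et al. (2015, Corollary 6.8).

**Factorization Theorem** *Let $P$ have a description of size $s-1$. Take finitely many points $y_z\in P$ and inequalities $c_\varphi\cdot y\ge\theta$ valid on $P$, with all slacks at most $M$. Then there are matrices of order $s$ satisfying*

$$c_\varphi\cdot y_z-\theta=\langle\Lambda_\varphi,Q(z)\rangle,\qquad 0\preceq\Lambda_\varphi\preceq sM\,I,\qquad 0\preceq Q(z)\preceq I.$$

## 4 Lower Bounds for Robust Empty Repositioning

In our instances, each of $n$ customers relies on $r$ hubs. If the hubs are chosen at random, little stock per hub is needed. If many customers rely on the same few hubs, that stock is inadequate. We show that a small formulation cannot accept the first kind of plan while excluding the second.

Fix a rational $\gamma\in(0,1/2]$ and a number $0<\xi<\gamma(1-\gamma)/6$. Define the constants

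$$r=\lceil2/\xi\rceil,\qquad a=(1-\xi)/\gamma,\qquad\beta=r-a>0,\qquad\delta=\frac{\xi}{40(r+2)}.$$

For $n$ such that $k=n^\gamma$ is an integer, put

$$u=\lfloor k^\gamma\rfloor,\qquad K=\lfloor kn^{-2\xi}\rfloor,\qquad h=\lceil k/K\rceil,\qquad\alpha=\Big\lfloor\frac{K}{12uh}\Big\rfloor,$$

$$\ell=2\lceil n^{2\delta}\rceil,\qquad D=\ell^4,\qquad q=\ell^5.$$

Throughout this section, $n$ is sufficiently large in terms of all constants. Then

$$u\le\sqrt k,\quad k^a=n^{1-\xi},\quad K\le u^an^{-\xi},\quad\ell\le\min\{h,K\},\quad\alpha\ge n^{\gamma(1-\gamma)-5\xi}.\tag{2}$$

### 4.1 Random and Planted Configurations

There are $k$ hubs. Let $\Sigma$ be a finite set and $L$ a positive integer constant, both chosen later. The *state* of a customer is an element of

$$\Omega=[k]^r\times\Sigma\times\{0,\dots,L\}.$$

Its components are the customer's list of hubs, its routing choices, and its *lock*. The first two form its *label*. A *configuration* is a vector $z\in\Omega^n$. Unless stated otherwise, $z$ is uniform, and $\|\cdot\|_p$ refers to this distribution.

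For a set $S$ of customers, let $N_z(S)$ be the set of hubs on their lists. Call $z$ *good* if

$$h\,|N_z(S)|\ \ge\ \min\{k,|S|\}\qquad\text{for all }S\subseteq[n].\tag{3}$$

**Proposition 2** *A configuration is good with probability at least $1-n^{-\ell}$.*

**Proof:** Since $h\ge\ell$ and $hK\ge k$, it suffices that $|N_z(S)|\ge|S|$ whenever $\ell\le|S|\le K$. The probability that this fails is at most

$$\sum_{j=\ell}^K n^jk^j(j/k)^{rj}\le\sum_{j\ge\ell}n^{(2-2\xi r)j}\le n^{-\ell}.\qquad\square$$

An *item* is a pair consisting of a customer and a state. For a set $\psi$ of items, let $v(\psi)$ be the number of distinct hubs on their lists. Define its *surplus* as $\operatorname{sur}(\psi)=v(\psi)-\beta|\psi|$.

**Definition 3 (Plant)** *Choose $K$ customers and $u$ hubs uniformly. Independently give each chosen customer a uniform list of $r$ chosen hubs (with repetition), a uniform element of $\Sigma$, and lock $L$. A plant $\varphi$ is the resulting set of $K$ items, conditioned on every subset of at most $2D$ items having nonnegative surplus.*

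The conditioning event has probability at least $1/2$. Indeed, by (2), it fails with probability at most

$$\sum_{j=1}^{2D}K^ju^{\beta j}(rj/u)^{rj}\le\sum_{j\ge1}\big(n^{-\xi}(2rD)^r\big)^j=o(1).$$

A function of $z$ has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ customers. For a set $\psi$ of items with distinct customers, and for a plant $\varphi$, define

$$\chi_\psi(z)=\prod_{(i,\omega)\in\psi}\big(|\Omega|\,\mathbf 1[z_i=\omega]-1\big),\qquad\Psi_\varphi=\sum_{\psi\subseteq\varphi,\ |\psi|\le2D}\chi_\psi.$$

The sum over all $\psi\subseteq\varphi$ is the density of $z$ conditioned to agree with $\varphi$. Terms with $|\psi|>2D$ are orthogonal to functions of degree at most $2D$. Hence

$$\mathbb E_z[\Psi_\varphi f]=\mathbb E[f(z)\mid z\text{ agrees with }\varphi]\qquad\text{if }\deg f\le2D.\tag{4}$$

**Proposition 3** *If $|\zeta(\varphi)|\le1$ for every plant, then $\|\mathbb E_\varphi\,\zeta(\varphi)\Psi_\varphi\|_q\le2$.*

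**Proof:** Let $f_j$ be the contribution of the sets $\psi$ of size $j$. Since $|f_0|\le1$, it suffices to prove $\|f_j\|_q\le2^{-j}$ for $1\le j\le2D$.

The coefficient of $\chi_\psi$ in $f_j$ is at most $\Pr[\psi\subseteq\varphi]$ in absolute value. This probability is zero unless all locks in $\psi$ equal $L$ and all subsets of $\psi$ have nonnegative surplus. In that case, (2) gives

$$\Pr[\psi\subseteq\varphi]\le2\Big(\frac Kn\Big)^j\Big(\frac uk\Big)^{v(\psi)}(u^r|\Sigma|)^{-j}\le2\,n^{-\xi j}\,k^{-\operatorname{sur}(\psi)/2}\,(k^r|\Sigma|)^{-j}.\tag{5}$$

Recall that $q$ is even, and expand $\mathbb Ef_j^q$ over tuples $(\psi_1,\dots,\psi_q)$ of such sets. A tuple has $m=jq$ occurrences of items. Suppose it involves $n_0$ customers, $v_0$ hubs and $e_0$ distinct items, of which $e_1$ occur exactly once. Let $\Delta=\sum_i\operatorname{sur}(\psi_i)$.

*The expectation of a term.* It vanishes unless every customer involved occurs at least twice. A customer with an item that occurs once then has at least two distinct items. We may therefore assume

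$$n_0\le m/2,\qquad e_0-n_0\ge e_1/2.\tag{6}$$

Suppose a customer has $g$ distinct items with multiplicities $c_1,\dots,c_g$ summing to $c$. Its factor has absolute expectation at most $1+\sum_i|\Omega|^{c_i-1}\le2^c|\Omega|^{c-g}$. By independence,

$$\Big|\mathbb E\prod_i\chi_{\psi_i}\Big|\le2^m|\Omega|^{m-e_0}.\tag{7}$$

*The surplus of the union.* We claim that

$$2(v_0-\beta e_0)\le\Delta+ae_1.\tag{8}$$

Append to the tuple a singleton set for each item that occurs once. Each singleton has surplus at most $r-\beta=a$. Every item and every hub now occurs in at least two sets of the extended list. Let $\psi_i'$ consist of the items of $\psi_i$ that occur in at least two earlier sets. Its hubs also occur in at least two earlier sets. Summing over the extended list gives

$$\sum_i|\psi_i'|=\sum_i|\psi_i|-2e_0,\qquad\sum_iv(\psi_i')\le\sum_iv(\psi_i)-2v_0.$$

Since $v(\psi_i')\ge\beta|\psi_i'|$ for every $i$, inequality (8) follows.

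*Counting.* List the items of each original $\psi_i$ in a fixed order. The *type* of a tuple records which occurrences have equal customers, which are equal items, and which of the $rm$ list entries are equal hubs. There are at most $(rm)^{(r+2)m}$ types. A type determines $n_0,v_0,e_0,e_1,\Delta$, and contains at most $n^{n_0}k^{v_0}|\Sigma|^{e_0}$ tuples. By (5)–(8) and $n=n^\xi k^a$, it contributes at most

$$(4(L+1))^m\,n^{\xi(n_0-m)}\,k^{(v_0-\beta e_0)-a(e_0-n_0)-\Delta/2}\le\big(4(L+1)n^{-\xi/2}\big)^m.$$

Finally, $m\le2\ell^9$ gives $(rm)^{r+2}=O(n^{0.45\xi})$. Thus $\mathbb Ef_j^q\le2^{-jq}$. □

### 4.2 Noise with Locks

Let each customer's state evolve independently in continuous time. The lock moves to each adjacent value in $\{0,\dots,L\}$ at rate 1. While the lock is 0, the label is resampled uniformly at rate 1. Let $T_tf(z)$ be the expected value of $f$ after running this process from $z$ for time $t$.

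The process is symmetric, so $T_t$ contracts every $L^p$ norm. It also preserves degree bounds. Moreover, a single customer's process has a spectral gap $\lambda>0$ that depends only on $L$. To see this, note that on functions of the lock, the negative generator is the Laplacian of a path. On functions with mean zero over the label, it acts as this Laplacian plus 1 in the diagonal entry for lock 0. The latter matrix is positive definite.

Write $f=\sum_{J\subseteq[n]}f_J$ for the orthogonal decomposition in which $f_J$ depends only on the customers in $J$ and has mean zero in each of them. Then $T_t$ respects this decomposition, and

$$\|T_tf_J\|_2\le e^{-\lambda t|J|}\|f_J\|_2,\qquad\|f_J\|_\infty\le2^{|J|}\|f\|_\infty.\tag{9}$$

For matrix functions, we apply $\|\cdot\|_p$ to the pointwise Frobenius norm $|\cdot|$. Put $T=T_{1/\ell}$ and $q'=q/(q-1)\le2$. The recursion in the next proof is due to Kothari and Lin (2026).

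**Proposition 4** *Let $Q(z)$ have order $s$ and satisfy $0\preceq Q(z)\preceq I$ for all $z$. There is a matrix function $\widetilde Q$ of degree at most $2D$, positive semidefinite at every $z$, such that $\|TQ-\widetilde Q\|_{q'}\le2s\,4^{-\ell}$.*

**Proof:** Let $t=\ell^{-2}$ and $Q_0=Q$. For $i=1,\dots,\ell$, define

$$C_i=T_t\big(Q_{i-1}^{1/2}\big),\qquad Q_i=T_tQ_{i-1}-C_i^2.$$

A random matrix $0\preceq X\preceq cI$ satisfies

$$0\preceq\mathbb EX^2-(\mathbb EX)^2\preceq\mathbb E(X-cI/2)^2\preceq c^2I/4.$$

By induction, $0\preceq Q_i\preceq4^{-i}I$ and $0\preceq C_i\preceq I$. Unrolling the recursion gives

$$TQ=Q_\ell+\sum_{i=1}^\ell T_{(\ell-i)t}(C_i^2).$$

Let $\widetilde C_i$ be the part of $C_i$ of degree at most $D$, and set $\widetilde Q=\sum_iT_{(\ell-i)t}(\widetilde C_i^2)$. This function is positive semidefinite and has degree at most $2D$.

By (9), the error $E_i=C_i-\widetilde C_i$ satisfies $\|E_i\|_2\le\sqrt s\,e^{-\lambda\ell^2}$ and $\|E_i\|_\infty\le\sqrt s\,(3n)^D$. Therefore

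$$\big\||E_i|^2\big\|_{q'}\le\|E_i\|_2^{2/q'}\|E_i\|_\infty^{2/q}\le s\,e^{-\lambda\ell^2}(3n)^{2/\ell}\le2s\,e^{-\lambda\ell^2}.$$

Since $|C_i^2-\widetilde C_i^2|\le2|E_i|+|E_i|^2$, the total error is at most $\sqrt s\,4^{-\ell}+4\ell s\,e^{-\lambda\ell^2}\le2s\,4^{-\ell}$. □

Now draw a plant $\varphi$, extend it uniformly to a configuration, and run the process for time $1/\ell$. Call the result $z^*$. A planted label can change only after $L$ moves of its lock, and these occur at rate at most 2. Thus

$$\Pr[\text{some planted label changes}]\le K(2/\ell)^L.\tag{10}$$

This probability can be made smaller than any fixed inverse power of $n$ by the choice of $L$.

**Proposition 5** *Let $C$ be a constant, and let $0\le d,\theta\le n^C$. Let $y:\Omega^n\to[0,n^C]^d$ have coordinates of degree at most $C$. Suppose that vectors $c_\varphi\in\{0,1\}^d$ satisfy*

$$\mathbb E\,[c_\varphi\cdot y(z^*)]\le\theta-1.$$

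*If $P\subseteq\mathbb R^d$ contains $y(z)$ for every good $z$, and every inequality $c_\varphi\cdot y\ge\theta$ is valid on $P$, then every description of $P$ has size at least $2^{\ell/3}$.*

**Proof:** For a function $f(\varphi,z)$, define $\mathcal L(f)=\mathbb E_\varphi\mathbb E_z[\Psi_\varphi(z)f(\varphi,z)]$. Proposition 3 and Hölder's inequality give

$$|\mathcal L(\zeta(\varphi)g(z))|\le2\max|\zeta|\cdot\|g\|_{q'}.\tag{11}$$

Let $M(\varphi,z)=c_\varphi\cdot y(z)-\theta$, and let $T$ act on $z$. By (4), $\mathcal L(TM)\le-1$.

The function $M\mathbf 1_{\rm bad}$ is a sum of $d+1$ products $\zeta(\varphi)g(z)$ with $|\zeta|\le1$. By Proposition 2, each has $\|g\|_2\le n^{C-\ell/2}$. Hence (11) shows that $\mathcal L(T(M\mathbf 1_{\rm bad}))=o(1)$, and so

$$\mathcal L(T(M\mathbf 1_{\rm good}))\le-1/2.$$

Suppose $P$ has a description of size $s-1$. Apply the Factorization Theorem and set $Q(z)=0$ for bad $z$. Then $M\mathbf 1_{\rm good}=\langle\Lambda_\varphi,Q(z)\rangle$, where the entries of $\Lambda_\varphi$ are at most $sn^{2C}$ in absolute value.

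Take $\widetilde Q$ from Proposition 4. The function $\langle\Lambda_\varphi,\widetilde Q\rangle$ is nonnegative and has degree at most $2D$, so (4) gives $\mathcal L(\langle\Lambda_\varphi,\widetilde Q\rangle)\ge0$. Applying (11) to the $s^2$ entries of $TQ-\widetilde Q$ yields

$$-1/2\ \ge\ \mathcal L(\langle\Lambda_\varphi,TQ\rangle)\ \ge\ -4s^4n^{2C}4^{-\ell}.$$

Thus $s-1\ge2^{\ell/3}$ for large $n$. □

### 4.3 The Inventory-Pooling Problem

We first show that inventory can play the role of arc capacity. Let $\Gamma$ be a directed graph in which $n$ vertices are designated as customers. We call its arcs *links*. Let $d$ be the total number of vertices and links.

Build an instance of **TRP2** with periods $0,\dots,4$. It has one depot for each vertex, one for each link, and a reserve depot $o$. The whole fleet starts at $(o,0)$, and all other depot nodes have nominal net supply zero. The deviation is $B=4d$ at $(j,2)$ for each customer $j$, and zero elsewhere. The repositioning arcs are $(o,0)\to(p,1)$ for each $p\ne o$ and, for each link $e=(v,v')$,

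$$(e,1)\to(v',2),\qquad(v,2)\to(e,3),\qquad(e,3)\to(o,4).$$

For $y\in\mathbb R^d_+$ with sum at most the fleet size, define a flow $x(y)$ as follows. It ships $y_p$ units to each depot $p\ne o$ in period 0. Vertex depots and the reserve keep their stock. Link depots keep theirs until period 3 and then return it to $o$. Thus a link depot can lend its stock to $v'$, provided that $v$ replaces it in time. The map $y\mapsto x(y)$ is affine.

For a set $X$ of vertices, let

$$y\langle X\rangle=\sum_{v\in X}y_v+\sum_{e\text{ enters }X}y_e.$$

**Proposition 6** *For any $\mu>0$, the flow $x=x(y)$ satisfies $x[U]\ge\mu\vartheta(U,k)$ for all inbound-closed $U$ if and only if*

$$y\langle X\rangle\ge\mu B\min\{k,\text{ number of customers in }X\}\qquad\text{for all }X.$$

**Proof:** Given $U$, let $X=\{v:(v,2)\in U\}$. Then $\vartheta(U,k)$ is $B$ times the displayed minimum. For each $v\in X$, an inventory arc carrying $y_v$ leaves $U$. If $e$ enters $X$, then $(e,1)\in U$ and $(e,3)\notin U$, so an inventory arc carrying $y_e$ leaves $U$. Hence $x[U]\ge y\langle X\rangle$.

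Conversely, given $X$, let $U$ contain the nodes of its vertices through period 2, those of links entering $X$ through period 1, and those of links inside $X$ through period 3. This set is inbound-closed, and $x[U]=y\langle X\rangle$. □

We now choose $\Gamma$ as a union of butterfly networks. Fix an integer $\nu$ with $\gamma\nu$ integral, and let $n=w^\nu$ for a large integer $w$. Identify customers with strings $j\in[w]^\nu$ and hubs with strings $i\in[w]^{\gamma\nu}$. Put $R=2\nu+4$.

There is a *switch* for every list position $p\in[r]$, copy $c\in[R]$, lane in $[w]$, level $l\in[\gamma\nu]$, and address in $[w]^\nu$. For a given position, copy and lane, the *route* from hub $i$ to customer $j$ visits levels $\gamma\nu,\dots,1$ in order. Its address at level $l$ is

$$(i_1,\dots,i_l,\ j_{l+1},\dots,j_\nu).$$

Let $\Gamma$ be the union of all routes. There are $O(nw)$ switches, each with at most $w$ entering links. Each customer has $O(w^2)$ entering links. Thus $d=O(nw^2)$.

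Take $\Sigma=[w]^{r\times R}$. A customer's label then selects $rR$ routes, one for each position and copy, starting at the hub in that position of its list. Let $\operatorname{load}(v)$ be the number of selected routes through switch $v$. Define

$$O_{jpc}=\sum_v(\operatorname{load}(v)-1),$$

where $v$ ranges over the switches on customer $j$'s route for position $p$ and copy $c$. Call that route *private* if $O_{jpc}=0$.

Let $\eta(t)=\binom{t-2}{R}^2$. This polynomial takes nonnegative integer values on the integers, equals 1 at $t=1$, and vanishes at $t=2,\dots,R+1$. Define the stock vector $y(z)$ by the following table.

| Depot | Stock |
|---|---|
| hub | $h$ |
| switch | $0$ |
| customer $j$ | $\sum_p\prod_cO_{jpc}$ |
| link into a customer | number of selected routes using the link |
| link into a switch $v$ | $\eta(\operatorname{load}(v))$ times the number of selected routes using the link |

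All coordinates are nonnegative integers and have degree at most $2R+1$. They are bounded by a power of $n$ that does not depend on $L$.

For a plant $\varphi$, let $X_\varphi$ be the set of vertices on the routes selected by its items. It contains exactly $K$ customers and at most $u$ hubs. Define $c_\varphi\in\{0,1\}^d$ by $c_\varphi\cdot y=y\langle X_\varphi\rangle$.

**Proposition 7** *(a) If $z$ is good and $S$ is the set of customers in $X$, then $y(z)\langle X\rangle\ge\min\{k,|S|\}$.*

*(b) If the constant $L$ is sufficiently large, then $\mathbb E[c_\varphi\cdot y(z^*)]\le3uh$.*

**Proof:** (a) Let $S'\subseteq S$ contain the customers whose listed hubs all lie in $X$. By (3), the hubs contribute at least $\min\{k,|S'|\}$.

Consider $j\in S\setminus S'$. If its own stock is positive, it contributes at least 1. Otherwise it has a private route from every hub on its list, including a hub outside $X$. Some link of this route enters $X$ and has stock 1. That link is on no other customer's route. The total is therefore at least $\min\{k,|S'|\}+|S\setminus S'|\ge\min\{k,|S|\}$.

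(b) Define the nonnegative function

$$F(z)=\sum_{j,p}\prod_cO_{jpc}+\sum_{\text{switches }v}\operatorname{load}(v)(\operatorname{load}(v)-1)\,\eta(\operatorname{load}(v)).$$

Suppose that the planted customers have their planted labels in $z$. A link that enters $X_\varphi$ and has positive stock is then used by a route of a customer outside the plant. Its head is also on a planted route, so it is a switch of load at least 2. Hence $c_\varphi\cdot y(z)\le uh+F(z)$.

We next bound $F$ for uniform $z$. The load of a level-$l$ switch is a sum of $w^l$ independent indicators, each with mean $w^{-l-1}$. Thus $\mathbb E\binom{\operatorname{load}(v)}{i}\le w^{-i}$. The square of this switch's term in $F$ is a fixed polynomial in its load that vanishes at $0,\dots,R+1$. It is therefore a linear combination of the binomial coefficients with $i\ge R+2$, and has expectation $O(w^{-R})$.

Now fix $j$ and $p$. Let $G$ count the pairs $(j',l)$ with $j'\ne j$ for which the position-$p$ routes of $j$ and $j'$ have the same address at level $l$. Given $z_j$, each level contributes a sum of independent indicators with total mean at most 1. Every fixed moment of $G$ is therefore bounded.

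Given all hub lists, the variables $O_{jpc}$ for $c\in[R]$ are independent. Each is at most $G$. Each is nonzero with probability at most $G/w$, because sharing a switch also requires equal lanes. Consequently

$$\mathbb E\prod_cO_{jpc}^2\le\mathbb E(G^3/w)^R=O(w^{-R}).$$

Since $F$ has $O(nw)$ terms, $\|F\|_2=O(nw^{1-R/2})=o(1)$. Its degree is constant, so (4) and (11) give $\mathbb EF(z^*)=\mathcal L(TF)\le1$. By (10), we may choose $L$ so that the event that a planted label changes contributes at most 1 to $\mathbb E[c_\varphi\cdot y(z^*)]$. This expectation is then at most $uh+2\le3uh$. □

**Theorem 1** *For every rational $\gamma\in(0,1/2]$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. For infinitely many $n$, there is a five-period instance of **TRP2** with $n$ uncertain nodes, budget $k=n^\gamma$ and at most $n^{1+\varepsilon}$ depots, for which no safe formulation of size at most $\exp(n^\delta)$ is $n^{\gamma(1-\gamma)-\varepsilon}$-tight.*

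**Proof:** Use the instance above with $5\xi\le\varepsilon$ and $2/\nu<\varepsilon$. Let $Y\ge2\alpha Bk$ be an even integer that bounds all coordinates of all vectors $\alpha By(z)$. Let the fleet size be $dY$. By (2), it suffices to consider a safe $\alpha$-tight formulation $\mathcal Q$, say of size $s$. The convex set

$$P=\Big\{y\ge0:\ \sum_py_p\le dY,\ x(y)\in\mathcal Q\Big\}$$

has a description of size $s+d+1$. By Propositions 6 and 7(a), it contains $\alpha By(z)$ for every good $z$. By Proposition 6, it also contains all integer points of $[Y/2,Y]^d$, and hence this whole box.

We extend safety from integer points to all of $P$. Let $y\in P$. By convexity, $P$ contains $(1-2/Y)y+[1,2]^d$. It therefore contains an integer point $y'\le y+2\cdot\mathbf 1$. Safety and Proposition 6 give $c_\varphi\cdot y'\ge BK$. Thus

$$c_\varphi\cdot y\ge BK-2d\ge BK/2\qquad\text{for all }y\in P\text{ and all plants }\varphi.$$

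On the other hand, Proposition 7(b) gives

$$\mathbb E[c_\varphi\cdot\alpha By(z^*)]\le3\alpha Buh\le BK/4\le BK/2-1.$$

Apply Proposition 5 to the map $\alpha By(\cdot)$ with $\theta=BK/2$. We obtain $s+d+1\ge2^{\ell/3}$, and so $s>\exp(n^\delta)$. □

### 4.4 The Restricted Inventory-Pooling Problem

The link depots above both send and receive reactive flow, which **TRP3** forbids. They can be avoided at the price of a polynomially larger network.

**Theorem 2** *For every $\varepsilon>0$ there are $\delta>0$ and $C$ with the following property. For infinitely many $k$, there is a three-period instance of **TRP3** with budget $k$ and at most $k^C$ depots, for which no safe formulation of size at most $\exp(k^\delta)$ is $k^{1-\varepsilon}$-tight.*

**Proof:** Choose $\gamma\le\varepsilon/2$ and $\xi\le\gamma\varepsilon/10$, so that $\alpha\ge k^{1-\varepsilon}$ by (2). Let $|\Sigma|=1$. In this proof, $n=k^{1/\gamma}$ denotes only the number of customers in a configuration.

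The providers are the $k$ hubs and a reserve $o$ that holds the fleet. There is a recipient $(j,g)$ for every customer $j\in[n]$ and list $g\in[k]^r$. The reserve can ship to every other depot from period 0 to period 1. Hub $i$ can ship to $(j,g)$ from period 1 to period 2 if $i$ occurs in $g$. Let $d=k+nk^r$, and give each recipient deviation $B=4d$ in period 2. All other nominal supplies and deviations at depots are zero.

Let $x(y)$ ship $y_p$ units to each depot $p\ne o$ and hold them there. For a set $S$ of recipients, let $N(S)$ be the set of hubs that can supply them. An inbound-closed set whose uncertain nodes are those of $S$ has $x[U]\ge y(S)+y(N(S))$, and the smallest such set attains equality. Thus Proposition 6 holds with the inequalities

$$y(S)+y(N(S))\ge\mu B\min\{k,|S|\}.$$

Define $y(z)$ to be $h$ at each hub. At $(j,g)$, let it be 0 if $g$ is the list of $j$ in $z$, and 1 otherwise. These coordinates have degree at most 1. Recipients with stock 0 belong to distinct customers. For good $z$, condition (3) therefore gives $y(z)(S)+y(z)(N(S))\ge\min\{k,|S|\}$.

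Let $S_\varphi$ be the $K$ recipients specified by a plant, and let $c_\varphi$ be the indicator vector of $S_\varphi\cup N(S_\varphi)$. Then $c_\varphi\cdot y(z^*)\le uh$ if no planted label changes, and $c_\varphi\cdot y(z^*)\le uh+K$ always. By (10), its expectation is at most $3uh$ for large $L$.

We have verified both parts of Proposition 7 for this instance. The proof of Theorem 1, including its choice of fleet size, now applies. □

## 5 A Matching Semidefinite Formulation

We show that the exponent in Theorem 1 cannot be increased at $\gamma=1/2$. Let $H_k=1+1/2+\dots+1/k$.

For each positive value $\tau$ taken by $\hat b$, let $V_\tau=\{v:\hat b(v)\ge\tau\}$. For $1\le i\le\min\{k,|V_\tau|\}$, let $\mathcal P_{\tau,i}$ be the set of pairs $(U,S)$ with $U$ inbound-closed, $S\subseteq U\cap V_\tau$ and $|S|=i$. Let $\mathbf m(U,S)$ list the monomials of degree at most $2\lceil\log_2N\rceil+2$ in the indicator variables of $U$ and $S$. The formulation requires matrices $Z_{\tau,i}\succeq0$ such that

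$$x[U]-H_k\,\tau i=\mathbf m(U,S)^{\top}Z_{\tau,i}\,\mathbf m(U,S)\qquad\text{for all }(U,S)\in\mathcal P_{\tau,i}.\tag{12}$$

The matrices have total order $N^{O(\log N)}$. After redundant equations are removed, the number of equations has the same bound.

**Theorem 3** *For every instance of **TRP2** or **TRP3**, formulation (12) is safe and $H_k\sqrt{\max\{k,\lceil n/k\rceil\}}$-tight.*

**Proof:** Suppose $x$ satisfies (12). If the $i$-th largest deviation in an inbound-closed set $U$ is $\tau>0$, where $i\le k$, then $\tau\le x[U]/(iH_k)$. Summing over $i$ proves (1).

For tightness, put $\omega=\max\{1,\lceil n/k\rceil/k\}$ and $\mu=H_k\sqrt{\omega k}$. Suppose that $x[U]\ge\mu\vartheta(U,k)$ for all inbound-closed $U$. Fix $\tau$ and $i$, and use the residual capacities $c=x/(\mu\tau)$. Every demand vector in $[0,1]^{V_\tau}$ with sum at most $k$ can then be routed.

Partition $V_\tau$ into at most $\lceil n/k\rceil$ groups of at most $k$ nodes. For each group separately, route one unit to each member and decompose the flow into simple paths. This gives each $j\in V_\tau$ a random path from the sink. For a reversed inventory arc $e$ with $c_e>0$, let $f_j(e)$ be the probability that this path uses $e$. Then

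$$f_j(e)\le c_e,\qquad\sum_jf_j(e)\le\omega k\,c_e.\tag{13}$$

Let $(U,S)\in\mathcal P_{\tau,i}$ and $j\in S$. The path to $j$ starts outside $U$ and ends inside it. Binary search along the path finds an arc entering $U$ after at most $\lceil\log_2N\rceil$ membership tests. Since $U$ is inbound-closed, this is a reversed inventory arc. Define

$$t_e=\mathbf 1[e\text{ enters }U],\qquad G_e=\frac1{c_e}\sum_{j\in S}\Pr[\text{the search on the path to }j\text{ returns }e].$$

On $\mathcal P_{\tau,i}$ we have $\sum_ec_et_e=c[U]$, $\sum_ec_eG_e=i$ and $t_eG_e=G_e$.

Call a function on $\mathcal P_{\tau,i}$ *elementary* if it is a nonnegative combination of products of at most $\lceil\log_2N\rceil+1$ indicator variables or their complements. Summing over paths and search outcomes shows that both $G_e$ and $\sum_{j\in S}f_j(e)/c_e-G_e$ are elementary.

By (13), the demands $d_j=f_j(e)/(\omega c_e)$ can be routed by some flow $g$. Flow conservation gives

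$$c[U]-d(S)=\sum_{e'}(c_{e'}-g_{e'})\,t_{e'}+g(\text{residual arcs leaving }U)+d(U\setminus S),$$

where $e'$ ranges over reversed inventory arcs. The right side is elementary. Hence $\omega c[U]-G_e$ is elementary too.

Expanding the right side of the following identity verifies it:

$$2\omega i\,\big(c[U]-\sqrt{i/\omega}\big)=\sum_ec_e\big(\sqrt{\omega i}\;t_e-G_e\big)^2+\sum_ec_e\,G_e\big(\omega c[U]-G_e\big).$$

A product of indicators equals its own square. The right side is therefore a sum of squares of polynomials of degree at most $2\lceil\log_2N\rceil+2$. The same holds for

$$x[U]-H_k\tau i=\mu\tau\big(c[U]-\sqrt{i/\omega}\big)+H_k\tau\big(\sqrt{ki}-i\big),$$

because $i\le k$. Its Gram matrix is a solution $Z_{\tau,i}$ of (12). □

For $k=\sqrt n$, the factor is $O(n^{1/4}\log n)$, which matches Theorem 1 up to $n^\varepsilon$. For an arbitrary budget, the better of Theorem 3 and Proposition 1 gives $O(n^{1/3}\log n)$.

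## 6 Using Compact Formulations in Practice

Conservatism matters to a carrier through the cost of the plan. Call a formulation *fractionally safe* if (1) holds for all its real flows $x\ge0$ with $Ax=b$. This is true of (12), and of any model that specifies a feasible recovery rule.

**Corollary 1** *Take an instance from Theorem 1 or 2 and a fractionally safe formulation within the stated size bound. There are nonnegative arc costs for which every accepted plan costs more than $n^{\gamma(1-\gamma)-\varepsilon}$ times, respectively $k^{1-\varepsilon}$ times, the robust optimum.*

**Proof:** Define $P$ as in the proof of Theorem 1, and let $P'=P+\mathbb R^d_+-\mathbf 1$. If the formulation has size $s$, then $P'$ has a description of size $s+2d+1$. It satisfies $c_\varphi\cdot y\ge BK-d\ge BK/2$. By Proposition 5, $\alpha By(z)\notin P'$ for some good $z$.

Separating this point from $P'$ gives a nonzero vector $\pi\ge0$ such that

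$$\pi\cdot y\ge\alpha B\,\pi\cdot y(z)+\pi\cdot\mathbf 1\qquad\text{for all }y\in P.$$

Give the arc $(o,0)\to(p,1)$ cost $\pi_p$. Give cost $\alpha B\,\pi\cdot y(z)+1$ to every arc that no flow $x(y)$ uses, and cost zero to the rest. An accepted plan either uses one of these expensive arcs or equals $x(y)$ for some $y\in P$. In both cases it costs more than $\alpha B\,\pi\cdot y(z)$. The robust plan $x(By(z))$ costs $B\,\pi\cdot y(z)$. □

These are asymptotic worst-case results. The constant $\delta$ is small, and the examples place many depots in one pool with a specially constructed schedule. They are consistent with the computational success of Erera et al. (2009) on small regional pools. They do not cover formulations with auxiliary integer variables, and Corollary 1 does not cover constraints generated after the costs are known.

Theorem 3 settles the exponent at $k=\sqrt n$, but we make no claim that (12) is practical. We leave open whether polynomial size can achieve the same factor, and what the exact exponent is for other budgets $k=n^\gamma$.
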